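# Randomized Quantization Costs ½ log d of the Privacy Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization saves communication in federated learning, and a quantizer drawn at random can also provide differential privacy. The Randomized Quantization Mechanism (RQM) of Youn, Hu, Ziani and Abernethy draws a secret set of levels and rounds a scalar, without bias, to a neighboring level. We ask how accurate this principle can be on the unit ball of $\mathbb R^d$, when the grid may be any random triangulation or any random product grid. We determine the optimal variance up to universal constants, for every Rényi order $2\le\alpha\le\infty$ and every budget $1\le\epsilon\le d$. Rounding wastes $\frac12\log\min(\alpha,d)$ of the budget. Under pure privacy we obtain the leading constant on both sides of this threshold: the optimum is asymptotic to $d^2/(e^\epsilon-1)^2$ well below it, and to $d/(2\epsilon-\log d)$ well above it while $\epsilon=o(d)$. For product grids and $\epsilon\ge\log d$, the optimum has order $(d/\epsilon)^{3/2}$. It is attained by sharing one random sub-sampling rate among the coordinates, whereas independent coordinates require $\Omega(d^2/\epsilon^2)$.

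## 1 Introduction

A device in federated learning has to send its gradient cheaply, and without exposing its data. The usual solution has two parts: a quantizer for compression and a noise source for privacy. Youn et al. (2023) observed that one part can do both jobs. Their mechanism, RQM, sub-samples quantization levels independently of the data and applies ordinary randomized rounding. They proved a privacy guarantee for scalars and left the multi-dimensional theory open.

Vectors allow much more than separate copies of a scalar mechanism. The levels of different coordinates can be correlated, the axes can be secretly rotated, and boxes can be replaced by simplices of any shape. With this freedom, one might expect rounding to match the best locally private mechanisms, whose variance on the unit ball has order $d/\epsilon$. We therefore ask:

> *Over all distributions of the grid, how much accuracy is lost when randomized rounding is the only source of privacy?*

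The table shows the order of the answer for pure privacy and $d\ge8$.

| Mechanisms | $1\le\epsilon\le\frac12\log d$ | $\log d\le\epsilon\le d$ |
|---|---|---|
| Independent coordinates, such as RQM | at least $d^2/\epsilon^2$ | at least $d^2/\epsilon^2$ |
| **Best random product grid** | $d^2e^{-\epsilon}$ | $(d/\epsilon)^{3/2}$ |
| **Best random grid** | $d^2e^{-2\epsilon}$ | $d/\epsilon$ |
| Unrestricted (known) | $d/\epsilon$ | $d/\epsilon$ |

**Summary of contributions**

- In Section 5.1, we give two mechanisms that only round to a random grid. One triangulates a polytope from a random vertex. The other runs RQM with a random sub-sampling rate common to all coordinates.
- In Section 5.2, we describe their output distributions. We also identify a constraint obeyed by every grid: as the input moves toward a vertex, the probability of that vertex cannot level off.
- In Section 5.3, we show that each mechanism is optimal in its class, for pure and Rényi privacy. In particular, at constant $\epsilon$ every purely private grid loses a factor of order $d$.

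## 2 Related work

Locally private mean estimation on the ball is well understood when the mechanism is unrestricted. Duchi et al. (2018), Bhowmick et al. (2018) and Duchi and Rogers (2019) established the variance rate $d/\min(\epsilon,\epsilon^2)$. Asi et al. (2022) showed that PrivUnit is exactly optimal for unit vectors. The rate survives compression, through Kashin representations (Chen et al., 2020) or by favoring the closest words of a rotated codebook (Isik et al., 2023). These methods do not round within a cell containing the input.

The closest work besides RQM is vqSGD (Gandikota et al., 2021), which samples a vertex of a polytope according to convex weights. Without further randomization, it obtains variance $O(d^2)$ at constant $\epsilon$ from a simplex, and $O(d)$ at $\epsilon=O(\log d)$ from a cross-polytope. Its lower bound concerns communication. Our first mechanism includes its cross-polytope weights as a special case and borrows its use of random point sets. Javanmard et al. (2026) showed that the cross-polytope followed by randomized response has variance $\Theta(d^3)$ at constant $\epsilon$. Cai et al. (2024) optimized a scalar family containing RQM by linear programming. We know of no earlier lower bound separating all random grids from unrestricted private mechanisms.

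Without privacy, rounding on a triangulation is the dual quantization of Pagès and Wilbertz (2012), and coordinate-wise rounding underlies QSGD (Alistarh et al., 2017). Coning a polytope from a vertex is the standard pulling construction (De Loera et al., 2010).

## 3 Preliminaries

### 3.1 Differential privacy

Let $|\cdot|$ be the Euclidean norm and $B$ the closed unit ball of $\mathbb R^d$. Logarithms are natural.

**Definition 3.1** (Rényi differential privacy; Mironov, 2017). Let $D_\alpha(P\|P')=\frac1{\alpha-1}\log\mathbb E_{P'}(dP/dP')^\alpha$, taken to be infinite unless $P\ll P'$. A mechanism $Q:B\to\mathbb R^d$ is *$(\alpha,\epsilon)$-private* if $D_\alpha(Q(x)\|Q(x'))\le\epsilon$ for all $x,x'\in B$. The limit $\alpha=\infty$ is pure local differential privacy.

### 3.2 Notation

Throughout, $\alpha\in[2,\infty]$ and
$$a=\min(\alpha,d),\qquad \ell=\epsilon-\tfrac12\log a,\qquad \kappa=\frac1{\alpha-1},\qquad\beta=1+\kappa .$$
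Thus $0\le\kappa\le1$ and $\kappa a\le2$. We also write $a_\tau=\min(\alpha,d/\tau)$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ hides only such constants. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

By Hölder's inequality, an $(\alpha,\epsilon)$-private mechanism satisfies, for every measurable $F\ge0$,
$$\mathbb E F(Q(x))\le\big(e^\epsilon\,\mathbb E F(Q(0))^\beta\big)^{1/\beta}.\tag{1}$$

## 4 Model

A device holds a clipped gradient $x\in B$. We consider two kinds of grid.

- A *simplicial grid* is a finite family of $d$-simplices that meet face to face and cover $B$. Rounding returns a vertex of a simplex containing $x$, with the barycentric coordinates of $x$ as probabilities.
- A *product grid* consists of an orthonormal basis and, for each coordinate, a finite set of levels whose convex hull contains $[-1,1]$. Its cells are boxes. Given the grid, each coordinate is rounded independently and without bias to a neighboring level.

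A *grid mechanism* draws a grid $G$ from an arbitrary distribution that does not depend on $x$, rounds $x$, and releases the resulting vertex $Q(x)$. It is automatically unbiased. We measure its error by
$$V(Q)=\sup_{x\in B}\mathbb E|Q(x)-x|^2 ,$$
so that the average of $n$ independent reports has worst-case mean squared error $V(Q)/n$.

Let $V_{\rm grid}$ be the infimum of $V(Q)$ over $(\alpha,\epsilon)$-private grid mechanisms. Let $V_{\rm prod}$ be the infimum over those using only product grids. The grid may be entirely secret and its size is unrestricted. Our lower bounds therefore also hold with public randomness or a communication limit.

## 5 Optimal Randomized Quantization

### 5.1 Two mechanisms

Both mechanisms begin with a uniformly random orthogonal matrix $U$.

For the first, split $\mathbb R^d$ into $r$ orthogonal blocks, and write $y_j$ for the component of $y$ in block $j$. In that block choose a finite set $S_j$ of unit vectors whose convex hull $K_j$ contains a neighborhood of the origin in the block. The polytope $K=\operatorname{conv}\bigcup_jS_j$ has gauge $\|y\|_K=\sum_j\|y_j\|_{K_j}$. Fix a triangulation of its boundary without new vertices, and a radius $R$ with $B\subset RK$.

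> **Algorithm 1: Random apex**
> 1. Draw $U$ and set $y=Ux/R$.
> 2. Draw a secret uniform vertex $u$ of $K$.
> 3. Triangulate $K$ by joining $u$ to the boundary simplices in facets that do not contain $u$.
> 4. Round $y$ to a vertex $v$ and return $RU^\top v$.

Every output has norm $R$, so the variance is at most $R^2$.

The second mechanism has parameters $0<\tau\le d/8$ and $0<\delta\le1$. Put $L=4\sqrt{da_\tau}/\tau$. Let $p_i=e^i\tau/d$ for those integers $i\ge0$ with $p_i\le1/8$, and give these indices probabilities $\pi_i\propto e^{-2i}$.

> **Algorithm 2: RQM with a shared rate**
> 1. Draw $U$ and set $t=Ux/L$.
> 2. Draw a secret $p$, equal to $0$ with probability $1-\delta$ and to $p_i$ with probability $\delta\pi_i$.
> 3. In each coordinate, delete each level of $\mathbb Z$ independently with probability $p$.
> 4. Round $t$ to a point $n$ of the remaining grid and return $LU^\top n$.

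Almost surely only finitely many levels matter, so this is a product grid mechanism.

### 5.2 Resulting distributions of outcomes

For a fixed grid, let $h_v(x)$ be the probability of rounding $x$ to the vertex $v$. This function is continuous and is polynomial on each cell, hence Lipschitz on $B$.

**Lemma 5.1.** *Let $x$ lie in a cell with vertex $v$, and let $0\le\theta\le1$. Then*
$$h_v(x+\theta(v-x))=\begin{cases}h_v(x)+\theta(1-h_v(x))&\text{in a simplex},\\ \prod_{i=1}^d\big(\lambda_{iv}+\theta(1-\lambda_{iv})\big)&\text{in a box},\end{cases}\tag{2}$$
*where $\lambda_{iv}$ is the probability of rounding $x_i$ to $v_i$. Let $\dot h_v(x)$ be the coefficient of $\theta$, and set it to zero for vertices outside the cell. Then*
$$\dot h_v(x)\ge0,\qquad\sum_v\dot h_v(x)=d,\qquad h_v(x+\theta(v-x))\ge h_v(x)+\theta\dot h_v(x).\tag{3}$$
*In the interior of the cell, $\dot h_v(x)=\langle v-x,\nabla h_v(x)\rangle$.*

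Here $h_v$ is extended by zero outside the grid. If several cells contain $x$, we use the first in a fixed order.

**Lemma 5.2.** *Let $p_y(v)$ be the probability that Algorithm 1 rounds $y$ to $v$.*

*(a) Suppose each $K_j$ is a regular simplex. Write $y_j=\sum_{v\in S_j}\lambda_v(y)v$ with $\min_{v\in S_j}\lambda_v(y)=0$. Then*
$$p_y(v)=\lambda_v(y)+\frac{1-\|y\|_K}{d+r}.$$

*(b) Suppose each $S_j$ is centrally symmetric with $M$ points, and $\|y\|_K\le1-\eta$. Then*
$$p_y(v)\ge\frac{\eta}{2rM},\qquad\sum_{v\in S_j}p_y(v)\le\frac1r+\|y_j\|_{K_j}.$$

**Lemma 5.3.** *Given $p>0$, Algorithm 2 maps a coordinate $t$ to a variable distributed as $\xi+Z$. Here $\xi$ is the randomized rounding of $t$ to $\mathbb Z$, and $Z$ is independent of $\xi$, with variance $p/(1-p)^2$ and mass function*
$$f_p(n)=(1-p)^2p^{|n|}\sum_{m\ge1}p^{m-1}\frac m{m+|n|}.$$
*The mass function $w_p(n\mid t)$ of $\xi+Z$ satisfies*
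$$e^{-2|t|-4t^2/p}\le\frac{w_p(n\mid t)}{f_p(n)}\le e^{2|t|\mathbf 1\{n\ne0\}/p}.\tag{4}$$

The three lemmas are proved in Appendix B.1.

### 5.3 Theoretical analysis of the privacy-accuracy trade-off

**Theorem 5.4.** *For all $2\le\alpha\le\infty$ and $1\le\epsilon\le d$, with $\ell=\epsilon-\frac12\log\min(\alpha,d)$,*
$$V_{\rm grid}\asymp\begin{cases}d\,e^{-2\ell},&\ell\le1,\\ d/\ell,&\ell\ge1.\end{cases}$$
*Moreover:*

*(i) If $\alpha=\infty$, then $V_{\rm grid}\ge d^2/(e^\epsilon-1)^2-1$ for every $\epsilon>0$. If also $\ell\to-\infty$, then $V_{\rm grid}=(1+o(1))\,d^2/(e^\epsilon-1)^2$.*

*(ii) If $\ell\to\infty$ and $\ell/d\to0$, then $V_{\rm grid}=(1+o(1))\,d/(2\ell)$, uniformly in $\alpha$.*

*Algorithm 1 attains all the upper bounds.*

**Theorem 5.5.** *For all $2\le\alpha\le\infty$ and $1\le\epsilon\le d$,*
$$V_{\rm prod}\asymp\begin{cases}d\,\min(\alpha,d)\,e^{-\epsilon},&\ell\le1,\\[2pt] \dfrac d\ell\sqrt{\min(\alpha,d/\ell)},&\ell\ge1.\end{cases}$$
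*Algorithm 2 attains this once $\epsilon$ exceeds a universal constant. Below that constant, two levels per coordinate suffice.*

The proofs are in Appendices B.2–B.6. To see where the threshold comes from, note that a typical input has a component of size $d^{-1/2}$ in the direction of a given output. An accurate mechanism must change the likelihood of that output appreciably on this scale. PrivUnit does so with a step, after which the likelihood stays constant. By (3), a rounding probability keeps rising, and the input can travel a distance of order one. The likelihood therefore grows by a further factor $\sqrt d$. For boxes, the higher powers of $\theta$ in (2) force a larger loss.

## 6 Comparison with existing mechanisms

**Independent coordinates.** Suppose an unbiased, purely private mechanism treats the coordinates independently, as RQM does, and $\epsilon\le d$. Compare the inputs $0$ and $(1,\dots,1)/\sqrt d$. The divergence $D_\infty$ is additive over coordinates, so at least $d/2$ coordinates have likelihood ratio $\Lambda_i\in[e^{-4\epsilon/d},e^{4\epsilon/d}]$. For each of them, with $Y=Q(0)$,
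$$d^{-1/2}=\mathbb E[(\Lambda_i-1)Y_i]\le C(\epsilon/d)\,(\mathbb EY_i^2)^{1/2}.$$
Hence $V(Q)\ge cd^2/\epsilon^2$. For $\epsilon\ge\log d$, sharing the sub-sampling rate gains a factor of order $\sqrt{d/\epsilon}$ over this bound. Replacing boxes by simplices gains the same factor again.

**Polytope schemes.** Theorem 5.4 shows that the quadratic variance of the vqSGD simplex at constant $\epsilon$ cannot be removed by any random triangulation. For example, take $d=10^6$ and $\epsilon=2$. Every purely private grid mechanism has variance above $2.4\times10^{10}$. The hemisphere mechanism of Duchi et al. (2018) has variance at most $\frac{\pi d}2\coth^2(\epsilon/2)<2.8\times10^6$.

## References

- Alistarh, Grubic, Li, Tomioka, Vojnovic (2017). QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*.
- Asi, Feldman, Talwar (2022). Optimal algorithms for mean estimation under local differential privacy. arXiv:2205.02466.
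- Bhowmick, Duchi, Freudiger, Kapoor, Rogers (2018). Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984.
- Bun, Steinke (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.
- Cai, Zhang, Khalili (2024). Privacy-aware randomized quantization via linear programming. arXiv:2406.02599.
- Chen, Kairouz, Özgür (2020). Breaking the communication-privacy-accuracy trilemma. *NeurIPS*.
- De Loera, Rambau, Santos (2010). *Triangulations*. Springer.
- Duchi, Jordan, Wainwright (2018). Minimax optimal procedures for locally private estimation. *JASA*.
- Duchi, Rogers (2019). Lower bounds for locally private estimation via communication complexity. *COLT*.
- Gandikota, Kane, Maity, Mazumdar (2021). vqSGD: Vector quantized stochastic gradient descent. *AISTATS*.
- Isik, Chen, Özgür, Weissman, No (2023). Exact optimality of communication-privacy-utility tradeoffs in distributed mean estimation. arXiv:2306.04924.
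- Javanmard, Woodruff, Mirrokni (2026). SSTQ: Privacy-preserving vector quantization via subsampled stochastic TurboQuant. arXiv:2608.05127.
- Mironov (2017). Rényi differential privacy. *CSF*.
- Pagès, Wilbertz (2012). Intrinsic stationarity for vector quantization: Foundation of dual quantization. *SIAM J. Numer. Anal.*
- Youn, Hu, Ziani, Abernethy (2023). Randomized quantization is all you need for differential privacy in federated learning. arXiv:2306.11913.

## A Discussion

Randomized quantization reaches the unrestricted rate at every bounded Rényi order. Under pure privacy in high dimension, it needs a budget beyond $\frac12\log d$. When $\epsilon=o(d)$ it also needs cells other than boxes.

These results concern a single report and Euclidean clipping. Youn et al. clip to a cube. On $[-1,1]^d$ with $\epsilon\le1$, the unrotated cross-polytope in Lemma 5.2(a) already gives the optimal order $d^2/\epsilon^2$. Our lower bounds do not cover privacy required only of a secure sum, or rounding preceded by a Kashin representation.

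The leading constant of $V_{\rm grid}$ for bounded $\ell$ remains open, as do those of $V_{\rm prod}$. We have not optimized communication: Algorithm 2 uses an unbounded alphabet with geometric tails.

## B Missing proofs

### B.1 Proofs of Lemmas 5.1–5.3

**Lemma 5.1.** The segment from $x$ to $v$ stays in the cell. On it, the barycentric coordinate of $v$ is affine and equals $1$ at $v$. The same holds for each factor $\lambda_{iv}$ in a box. This gives (2). Summing over the vertices of the cell gives $1+d\theta$ for a simplex and $(1+\theta)^d$ for a box. All coefficients in (2) are nonnegative, so (3) follows. The last claim is the chain rule. ∎

**Lemma 5.2.** (a) A facet of $K$ omits exactly one vertex from each block. If $u\in S_j$, every cell therefore contains all of $S_j$. Since $\sum_{v\in S_j}v=0$ and $\sum_v\lambda_v(y)=\|y\|_K$, the barycentric coordinates of $y$ are
$$\lambda_v(y)+\mathbf 1\{v\in S_j\}\,\frac{1-\|y\|_K}{|S_j|}.$$
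Average over the $d+r$ choices of $u$.

(b) Write the barycentric representation as $y=\mu u+\sum_v\lambda_vv$, where the $v$ lie in one facet. Then $\|y-\mu u\|_K=\sum_v\lambda_v=1-\mu$. By symmetry of $K$, this is at most $1-\eta+\mu$. So $\mu\ge\eta/2$, and the first bound follows because each vertex is the apex with probability $1/(rM)$.

The inequalities $\|(y-\mu u)_j\|_{K_j}\le\sum_{v\in S_j}\lambda_v$ sum to an equality, so each is an equality. Thus block $j$ has probability exactly $\|y_j\|_{K_j}$ unless $u\in S_j$, an event of probability $1/r$. ∎

**Lemma 5.3.** Rounding first to $\mathbb Z$ and then to the surviving levels gives a variable with mean $t$ on the two surviving neighbors of $t$. This is the same law as direct rounding. Translation invariance gives the representation $\xi+Z$.

Starting from $0$, the surviving neighbors are $-m\le-1$ and $n\ge1$ with probability $(1-p)^2p^{m+n-1}$. The output is then $n$ with probability $m/(m+n)$, and its variance is $mn$. Summation gives $f_p$ and the variance. The formula also gives the correct value $f_p(0)=1-p$.

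For $n\ge0$ we have $p/2\le f_p(n+1)/f_p(n)\le p$. In particular, $f_p$ is largest at $0$, which gives the upper bound in (4) for $n=0$. In general,
$$\mathbb E(p/2)^{|\xi|}\le w_p(n\mid t)/f_p(n)\le\mathbb E(2/p)^{|\xi|}.$$
The variable $|\xi|$ is $\lfloor|t|\rfloor$ plus a Bernoulli variable, with total mean $|t|$. So the right side is at most $e^{2|t|/p}$. If $|t|\le1/2$, the left side is at least $1-|t|\ge e^{-2|t|}$. Otherwise Jensen's inequality bounds it below by $(p/2)^{|t|}\ge e^{-4t^2/p}$. ∎

### B.2 Two tools for the lower bounds

In the lower bounds, $Q$ is an $(\alpha,\epsilon)$-private grid mechanism with $V=V(Q)<\infty$. We first record the standard fact that
$$V\ge c\qquad\text{whenever }\epsilon\le d.\tag{5}$$
Indeed, let $X$ be uniform on $[-d^{-1/2},d^{-1/2}]^d$. Privacy gives $I(X;Q(X))\le\epsilon$. The Gaussian maximum-entropy bound gives $I(X;Q(X))\ge\frac d2\log\frac4d-\frac d2\log\frac{2\pi eV}d$. Together these imply (5).

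The second tool lets us move the input toward each possible output separately. Write $\hat v=v/|v|$, with an arbitrary unit vector when $v=0$.

**Lemma B.1.** *Let $\gamma=N(0,\sigma^2I_d)$ with $\sigma\ge1/(2\sqrt d)$. Let $0<b\le1/4$ and $-\infty\le s<\infty$. Define*
$$\theta_v=\frac b{1+|v|},\qquad T_vx=x+\theta_v(v-x),\qquad A_v=\{x:|x|\le1-b,\ \langle x,\hat v\rangle>s\sigma\}.$$
*For every measurable $g\ge0$,*
$$\mathbb E_G\sum_vg(v)\int_{A_v}h_v(T_vx)\,d\gamma\le\Big(2e^{\epsilon+8\kappa db^2}\,\bar\Phi(s-2\kappa b\sqrt d)\;\mathbb E\,g(Q(0))^\beta\Big)^{1/\beta}.$$

*Proof.* Note that $T_vA_v\subset B$. Let $\Lambda_v$ be the density, relative to $\gamma$, of the image of $\gamma$ under $T_v$. Put $F(x,v)=g(v)\Lambda_v(x)\mathbf 1\{x\in T_vA_v\}$. The left side equals $\int_B\mathbb EF(x,Q(x))\,d\gamma$. By (1) and Jensen's inequality, it is at most
$$\big(e^\epsilon\,\mathbb E[g(Q(0))^\beta J_{Q(0)}]\big)^{1/\beta},\qquad J_v=\int_{T_vA_v}\Lambda_v^\beta\,d\gamma=\int_{A_v}\Lambda_v(T_vx)^\kappa\,d\gamma .$$
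Set $x=\sigma z$, $u=1-(1-\theta_v)^2\le2b$ and $t=\theta_v|v|/\sigma\le2b\sqrt d$. Then
$$\Lambda_v(T_vx)=(1-u)^{-d/2}\exp\Big(-\frac u2|z|^2+(1-\theta_v)t\langle z,\hat v\rangle+\frac{t^2}2\Big).$$
Drop the constraint $|x|\le1-b$ and the negative quadratic term in the direction $\hat v$. Integrating coordinate by coordinate gives
$$J_v\le(1-u)^{-\kappa d/2}(1+\kappa u)^{-(d-1)/2}\,e^{\kappa t^2}\,\bar\Phi(s-\kappa t).$$
Since $1+\kappa u\ge(1+u)^\kappa$, the first two factors have product at most $2(1-u^2)^{-\kappa d/2}\le2e^{4\kappa db^2}$. The bound on $t$ completes the proof. ∎

### B.3 Proof of Theorem 5.4: lower bounds

**(I) Pure privacy.** Let $g(v)=\max(1,|v|)$ and $T(v)=v/g(v)$. If $T':\mathbb R^d\to B$ is measurable and takes finitely many values, applying privacy on each of its level sets gives
$$\mathbb E_G\sum_vg(v)h_v(T'(v))\le e^\epsilon\,\mathbb Eg(Q(0)).$$
Approximate $T$ pointwise by such maps. By continuity of $h_v$ and Fatou's lemma, the inequality holds for $T$. By (3) with $x=0$ and $\theta=1/g(v)$, its left side is then at least $\mathbb Eg(Q(0))+d$. Hence
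$$d\le(e^\epsilon-1)\,\mathbb Eg(Q(0))\le(e^\epsilon-1)\sqrt{1+V},$$
which is the lower bound in (i).

**(II) The case $\ell\le1$.** Fix $0<\eta\le1/6$. Apply Lemma B.1 with $\sigma=(1-3\eta)/\sqrt d$, $b=\eta\sqrt{a/d}$ and $g(v)=1/\theta_v$. Both $8\kappa db^2$ and $2\kappa b\sqrt d$ are at most $1$. Also, $\beta\le2$ gives $\|g(Q(0))\|_\beta\le(1+\sqrt V)/b$. By (3),
$$\mathbb E_G\sum_v\int_{A_v}\dot h_v\,d\gamma\le\frac C\eta\sqrt{\frac da}\,(1+\sqrt V)\big(e^\epsilon\bar\Phi(s-1)\big)^{1/\beta}.\tag{6}$$
Take $s=-\infty$ and $\eta=1/6$. By (3) and Markov's inequality, the left side is at least $d\,\gamma(|x|\le2/3)\ge7d/16$. So $1+\sqrt V\ge c\sqrt d\,e^{-\ell}$, and (5) gives $V\ge cde^{-2\ell}$.

**(III) The case $\ell\ge1$.** Return to general $\eta$ and take $s=1+\sqrt{2\ell}$. Then $e^\epsilon\bar\Phi(s-1)\le\sqrt a$, so (6) is at most $C\sqrt d(1+\sqrt V)/\eta$.

Choose two cutoffs with values in $[0,1]$:

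- $\psi$ is $1/\eta$-Lipschitz, equals $1$ for $|x|\le1-2\eta$, and vanishes for $|x|\ge1-\eta$;
- $\zeta_v$ is $1/\sigma$-Lipschitz, equals $1$ for $\langle x,\hat v\rangle\le s\sigma$, and vanishes for $\langle x,\hat v\rangle\ge(s+1)\sigma$.

Let $\chi_v=\psi\zeta_v$. Since $\psi\le\chi_v+\mathbf 1_{A_v}$, equation (3) gives
$$d\int\psi\,d\gamma\le\sum_v\int\chi_v\dot h_v\,d\gamma+\sum_v\int_{A_v}\dot h_v\,d\gamma .$$
We have $\dot h_v=\langle v-x,\nabla h_v\rangle$ almost everywhere, and $\chi_v$ is supported in the interior of $B$. Integration by parts gives
$$\begin{aligned}\int\chi_v\dot h_v\,d\gamma&=\int h_v\Big[\chi_v\Big(d+\frac{\langle v-x,x\rangle}{\sigma^2}\Big)-\langle v-x,\nabla\chi_v\rangle\Big]d\gamma\\&\le\int_Bh_v\Big[\Big|d-\frac{|x|^2}{\sigma^2}\Big|+\frac{(s+1)|v|}\sigma+\Big(\frac1\sigma+\frac1\eta\Big)|v-x|\Big]d\gamma .\end{aligned}$$
Sum over $v$ and average over $G$. The first term contributes at most $\sqrt{2d}$. For the others, use $\mathbb E|Q(x)|\le1+\sqrt V$ and $\mathbb E|Q(x)-x|\le\sqrt V$. We obtain
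$$\sqrt d\;\gamma(|x|\le1-2\eta)\le(1+\sqrt V)\Big(\frac{\sqrt{2\ell}}{1-3\eta}+\frac C\eta\Big).$$
With $\eta=1/6$ and (5), this gives $V\ge cd/\ell$. In the limit (ii) with $\eta$ fixed, the Gaussian probability tends to $1$, so $V\ge((1-3\eta)^2-o(1))\,d/(2\ell)$. Let $\eta\to0$. ∎

### B.4 Proof of Theorem 5.4: upper bounds

Except in step (III), we prove privacy even when $U$ is revealed. For two inputs with rotated and rescaled values $y,y'$, the divergence is then
$$D_\alpha=\frac1{\alpha-1}\log\mathbb E_U\sum_vp_y(v)^\alpha p_{y'}(v)^{1-\alpha}.\tag{7}$$
The case $\alpha=\infty$ follows by taking a limit. Write $\|\cdot\|_\alpha$ for the $L^\alpha$ norm over $U$. For any fixed probability mass function $F$, equation (7) shows that
$$p_{y'}(v)\ge A_0F(v)\ \text{ and }\ \|p_y(v)\|_\alpha\le A_1F(v)\ \text{ for all }v\quad\Longrightarrow\quad D_\alpha\le\log\frac1{A_0}+\beta\log A_1.\tag{8}$$

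If block $j$ has dimension $k\le2d/r$, then
$$\big\|\sqrt r\,|(Ux)_j|\big\|_\alpha\le\sqrt{2a}.\tag{9}$$
Indeed, the variable never exceeds $\sqrt d$. For $m=\lceil\alpha/2\rceil$, the moments of the beta distribution give $\mathbb E|(Ux)_j|^{2m}\le\prod_{i=0}^{m-1}\frac{k+2i}{d+2i}\le(\frac{k+\alpha}d)^m$. Finally, $r(k+\alpha)/d\le2\alpha$.

**(I) $\ell$ bounded above.** Take $r=d$, $S_j=\{\pm e_j\}$ and $R=30\sqrt d\max(1,e^{-\ell})$. Lemma 5.2(a) gives
$$\frac{29}{30}\le2d\,p_y(\pm e_j)\le1+\frac{2d\,|(Ux)_j|}R.$$
Put $w=\frac1{10}\min(\sqrt a,e^\epsilon)$. By (8) and (9), for $\epsilon\ge1$,
$$D_\alpha\le\log\tfrac{30}{29}+\log(1+w)+\kappa w\le\log\tfrac{30}{29}+\big(\epsilon-\tfrac12\big)+\tfrac15<\epsilon .$$
The variance is at most $900\,d\max(1,e^{-2\ell})$. This has the required order when $\ell$ is below any fixed constant.

**(II) Large $\ell$.** We need a standard covering estimate. For $k\ge8$ and $0<\rho\le1/2$, there is a symmetric set of at most
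$$k^C\exp\Big(\frac{k\rho^2}{2(1-\rho^2)}\Big)\tag{10}$$
unit vectors in $\mathbb R^k$ whose hull contains the ball of radius $\rho$.

To prove it, take a $1/k$-net of the sphere with at most $(3k)^k$ points. A coordinate of a uniform unit vector has density at least $\frac12(1-t^2)^{k/2}$. Its inner product with a given net point therefore exceeds $\rho+1/k$ with probability
$$\mu\ge\frac1{2k}\big(1-(\rho+2/k)^2\big)^{k/2}\ge\frac ck(1-\rho^2)^{k/2}.$$
By a union bound, some $\lceil2k\log(3k)/\mu\rceil$ vectors serve all net points. Their support function is at least $\rho$ on the sphere. Adding their negatives proves (10).

Now take $r=\lceil d/\ell^2\rceil$ blocks of nearly equal dimension, and put $k=\lceil d/r\rceil$. Then $\min(d,\ell^2/2)\le d/r\le\ell^2$. For parameters $\nu,\eta\in(0,1)$, set
$$\rho^2=\frac{2\nu\ell}k,\qquad R=\frac{\sqrt r}{\rho(1-\eta)}.$$
Both parameter choices below give $\rho\le1/2$. Choose each $S_j$ by (10), adding antipodal pairs so that all have the same size $M$. Then $\|y\|_K\le1-\eta$ and $r\|y_j\|_{K_j}\le\sqrt r\,|(Ux)_j|$.

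Within each block, $\sum_vp_y(v)^\alpha\le(\sum_vp_y(v))^\alpha$. Lemma 5.2(b), (7) and (9) therefore give
$$e^{(\alpha-1)D_\alpha}\le\Big(\frac{2M}\eta\Big)^{\alpha-1}\frac1r\sum_j\mathbb E\big(1+r\|y_j\|_{K_j}\big)^\alpha\le\Big(\frac{2M}\eta\Big)^{\alpha-1}(1+\sqrt{2a})^\alpha .$$
Since $\kappa\sqrt{2a}\le3$ and $rk\le d+r$, it follows that
$$D_\alpha\le\frac12\log a+\frac{\nu\ell}{1-\rho^2}+C\log\frac\ell\eta,\qquad V(Q)\le\frac{d+r}{2\nu\ell(1-\eta)^2}.$$
For $\nu=1/8$, $\eta=1/2$ and $\ell$ above a universal constant, we get $D_\alpha\le\epsilon$ and $V(Q)\le32d/\ell$. In the limit (ii), $\rho\to0$ and $r/d\to0$, so any fixed $\nu,\eta$ eventually give $D_\alpha\le\epsilon$. Letting $\nu\to1$ and $\eta\to0$ proves (ii).

**(III) The constant in (i).** Here $d\to\infty$ and $e^\epsilon=o(\sqrt d)$. Fix $k\ge2$, use regular simplices in blocks of dimensions $k_j\in[k,2k]$, and keep $U$ secret. The inradius of $K_j$ is $1/k_j$, so $\|Ux\|_K\le\sqrt{2kd}$. For $v\in S_j$,
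$$\lambda_v(y)=\frac{k_j}{k_j+1}\max_{w\in S_j}\langle v-w,y\rangle .$$
Relative to the uniform distribution on the sphere of radius $R$, the output has density $\sum_v\mathbb E[p_y(v)\mid U^\top v=\omega]$ at $R\omega$.

Given $U^\top v=\omega$, each other vertex $w$ of the block satisfies $U^\top w=-\omega/k_j+(1-k_j^{-2})^{1/2}\xi_w$, where $\xi_w$ is uniform on the unit sphere of $\omega^\perp$. Bounding a maximum by a root sum of squares gives
$$\mathbb E[\lambda_v(y)\mid U^\top v=\omega]\le\frac1R\Big(1+\frac1k+\sqrt{\frac{2k}{d-1}}\Big).$$
There are at most $(1+1/k)d$ vertices. By Lemma 5.2(a), for large $d$ the density lies between $1-\sqrt{2kd}/R$ and $1+(1+1/k)^3d/R$. The ratio of these bounds is $e^\epsilon$ when
$$R=\frac{(1+1/k)^3d+e^\epsilon\sqrt{2kd}}{e^\epsilon-1}=\big((1+1/k)^3+o(1)\big)\frac d{e^\epsilon-1}.$$
This radius exceeds $\sqrt{2kd}$, so $B\subset RK$. Let $k\to\infty$. ∎

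### B.5 Proof of Theorem 5.5: lower bound

**(I) Many sides of a typical cell are short.** Let $\sigma=1/(2\sqrt d)$, and let $X\sim\gamma$ be independent of $G$. Write $V_G(x)$ for the rounding variance given the grid. Set $L_*=C_1V/\sqrt d$, where $C_1\ge16000$ is large enough that (5) gives $L_*\ge\sigma$. Call an interval between consecutive levels *long* if its length exceeds $L_*$.

Given $G$, the coordinates of $X$ in its basis are $N(0,\sigma^2)$. The left endpoints of long intervals are $\sigma$-separated, and so are the right endpoints. The sum of $\varphi$ over a $1$-separated set is at most $1+2\varphi(0)<2$. So a coordinate lies in a long interval, within $\sigma/100$ of an end, with probability at most $1/25$.

By Markov's inequality, with probability at least $1-\frac49-\frac1{10}-\frac4{25}>\frac14$, all of the following hold:

- $|X|\le3/4$;
- $V_G(X)\le10V$;
- at most $d/4$ coordinates lie in a long interval within $\sigma/100$ of an end.

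Every other coordinate in a long interval contributes at least $\sigma L_*/200\ge40V/d$ to $V_G(X)$, so there are at most $d/4$ of those. On this event, the cell of $X$ therefore has a set $I$ of at least $d/2$ coordinates with side length at most $L_*$.

**(II) The coefficient of $\theta^j$.** Fix an integer $2\le j\le d/2$, and put $W=jV/d$. On the event above, (2) gives, for each vertex $v$ of the cell,
$$h_v(X+\theta(v-X))\ge\theta^j\sum_{S\subset I,\,|S|=j}q_S(v),\qquad q_S(v)=\prod_{i\in S}(1-\lambda_{iv})\prod_{i\notin S}\lambda_{iv}.$$
Each $q_S$ is a probability distribution on these vertices, and $\mathbb E_{q_S}|v-X|^2\le10V+jL_*^2$. Define $R_*^2=C_2V(1+W)$. For large $C_2$, Markov's inequality and (5) show that $q_S$ gives mass at least $1/2$ to $\{1+|v|\le R_*\}$.

Apply Lemma B.1 with
$$s=-\infty,\qquad b=\tfrac14\sqrt{ja_j/d},\qquad g(v)=\theta_v^{-j}\,\mathbf 1\{1+|v|\le R_*\}.$$
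Its left side is at least $\frac18\binom{\lceil d/2\rceil}j\ge\frac18(d/2j)^j$. On the right, $8\kappa db^2\le j$. Since $j\beta\ge2$,
$$\mathbb Eg(Q(0))^\beta\le\Big(\frac{R_*}b\Big)^{j\beta}\frac{(1+\sqrt V)^2}{R_*^2}\le\Big(\frac{R_*}b\Big)^{j\beta}\frac C{1+W}.$$
Substituting $b$ and $R_*^2=C_2(d/j)W(1+W)$ yields
$$\Big(\frac{c\,a_j}{W(1+W)}\Big)^{j/2}\le\Big(\frac{e^\epsilon}{1+W}\Big)^{1/\beta}.\tag{11}$$

**(III) The case $\ell\le1$.** If $d<4$, use (5). Otherwise take $j=2$. As $1/\beta=1-1/\alpha$, equation (11) gives $W(1+W)^{1/\alpha}\ge cae^{-\epsilon}$. Either $W\ge a$, or $(1+W)^{1/\alpha}\le e$. In both cases $V\ge cdae^{-\epsilon}$.

**(IV) The case $\ell\ge1$.** Take $j=\lceil\ell\rceil+3\le5\ell$. If $j>d/2$, the claim follows from (5). Otherwise put $w=W/\sqrt{a_j}$, and suppose $w\le1$. Then $W(1+W)\le2wa_j$. Since $a\le ja_j$,
$$\frac{e^\epsilon}{1+W}\le\frac{e^\ell\sqrt j}w\le\frac{e^{2j}}w.$$
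The last quantity exceeds $1$, so (11) implies $w^{j/2-1}\ge c^{j/2}$. Because $j\ge4$, this forces $w\ge c$. Thus in all cases $V\ge c(d/j)\sqrt{a_j}$, as required. ∎

### B.6 Proof of Theorem 5.5: upper bound

Consider Algorithm 2. For $n\in\mathbb Z^d$, write
$$F_p(n)=\prod_mf_p(n_m),\qquad F=\sum_i\pi_iF_{p_i}.$$
Let $P_p(n\mid t)$ be the output law given $p$, and $P(n\mid t)$ its mixture over $p$. We verify the two conditions of (8).

**(I) Lower estimate.** We have $\|t\|_1\le\sqrt d/L\le\tau/4$ and $|t|^2/p_0\le\tau/16$. By (4), $P(n\mid t)\ge\delta e^{-\tau}F(n)$.

**(II) Upper estimate.** Fix $p=p_i$, and let $n$ have support $S$ of size $k$. By (4), $P_p(n\mid t)\le F_p(n)H$, where
$$H=\exp\Big(\lambda\sum_{m\in S}|(Ux)_m|\Big),\qquad\lambda=\frac2{pL}=\frac{p_0}{2p}\sqrt{\frac d{a_\tau}} .$$
We claim that
$$\log\|H\|_\alpha\le\tau+\frac{kp_0}{2p}.\tag{12}$$
If $a_\tau=d/\tau$, this follows from $\log H\le\lambda\sqrt k=\frac{p_0}{2p}\sqrt{\tau k}$. If $a_\tau=\alpha$, put $\alpha'=\alpha p/p_0\ge\alpha$. Sum the standard spherical bound $\mathbb Ee^{\langle z,Ux\rangle}\le e^{|z|^2/(2d)}$ over the $2^k$ sign patterns on $S$. This gives
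$$\log\|H\|_{\alpha'}\le\frac{k\log2}{\alpha'}+\frac{\alpha'\lambda^2k}{2d}=\frac{kp_0}p\Big(\frac{\log2}\alpha+\frac18\Big)\le\frac{kp_0}{2p},$$
which proves (12).

If $k\le8epd$, the right side of (12) is at most $12\tau$. Otherwise $ep<1/8$, so $p_{i+1}=ep$ is one of our rates. The formula for $f_p$ then gives
$$F_{ep}(n)\ge(1-ep)^{2d}e^kF_p(n)\ge e^{k-4epd}F_p(n)\ge e^{k/2}F_p(n).$$
In either case,
$$\|P_{p_i}(n\mid t)\|_\alpha\le e^{12\tau}\big(F_{p_i}(n)+F_{p_{i+1}}(n)\big),$$
with the second term omitted for the largest rate.

For the branch $p=0$, the identity $f_{p_0}(0)=1-p_0$ gives $P_0\le(1-p_0)^{-d}P_{p_0}\le e^{2\tau}P_{p_0}$. Since $\pi_0\ge1/2$ and $\pi_i=e^2\pi_{i+1}$, the triangle inequality gives $\|P(n\mid t)\|_\alpha\le Ce^{14\tau}F(n)$.

**(III) Privacy and variance.** By (8), for a universal $C_0\ge4$,
$$D_\alpha\le\log(1/\delta)+C_0(1+\tau).$$
Rounding $t_m$ to $\mathbb Z$ has variance at most $|t_m|$, and $\sum_i\pi_ip_i\le2p_0$. By Lemma 5.3,
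$$V(Q)\le L\sqrt d+C\delta L^2\tau\le\frac{Cd}\tau\big(\sqrt{a_\tau}+\delta a_\tau\big).$$

**(IV) Choice of parameters.**

- If $\ell\ge2C_0$, take $\tau=\ell/(2C_0)\in[1,d/8]$ and $\delta=a^{-1/2}$. Then $D_\alpha\le\epsilon$ and $V(Q)\le C(d/\ell)\sqrt{a_\ell}$.
- If $\ell<2C_0\le\epsilon$, take $\tau=1/8$ and $\delta=e^{2C_0-\epsilon}$. Then $D_\alpha\le\epsilon$ and $V(Q)\le Cd(\sqrt a+ae^{-\epsilon})\le Cdae^{-\epsilon}$.
- If $\epsilon<2C_0$, use the fixed levels $\pm4\sqrt a$ in every coordinate. The variance is at most $16da\le Cdae^{-\epsilon}$. Coordinate $m$ has absolute log-likelihood ratio at most $\epsilon_m=|x_m-x_m'|/(3\sqrt a)$. Such a bound implies $D_\alpha\le\min(\epsilon_m,\alpha\epsilon_m^2/2)$ (Bun and Steinke, 2016). The total divergence is therefore at most $\min\big(\frac23\sqrt{d/a},\frac{2\alpha}{9a}\big)\le1\le\epsilon$.

The two expressions in Theorem 5.5 have the same order for $1\le\ell<2C_0$, so these cases complete the proof. ∎
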